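# The limit of the Adaptive Projected Subgradient Method without interior points

Claude

*Autonomous unpublished manuscript*

## —A necessary and sufficient condition on the solution set

**Abstract** The convergence theorem of the Adaptive Projected Subgradient Method (APSM) in a real Hilbert space places the limit of the estimates in the closure of $\liminf_n\Omega_n$, where $\Omega_n$ is the solution set at time $n$. It assumes that the sets $\Omega_n$ contain a common ball. In this paper, we determine which closed convex sets $C$ can replace the ball. For the parallel projection form of the APSM, with the usual bounds on weights and relaxation parameters, they are exactly the hyperplanes and the sets that satisfy a triangular inequality of Rademacher–Menshov type. The nonnegative cones of $\ell^2$ and $L^2$ satisfy this inequality. For every $C$ outside the two classes, some sequence of successive projections converges strongly to a point outside $C$, although $\liminf_n\Omega_n=C$. The inequality survives changes of the inner product by operators in the Macaev ideal, and this is sharp for every $C$ with empty interior. For general convex objectives, under the remaining hypotheses of the known theorem, only hyperplanes and sets with interior points can replace the ball.

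**Key words** Adaptive Filtering, Asymptotic Minimization, Fejér Monotone Sequence, Triangular Truncation, Macaev Ideal.

## 1. Introduction

A set theoretic adaptive filter receives, at each time $n$, a closed convex subset $\Omega_n$ of a real Hilbert space $\mathcal H$. This set consists of the systems that agree with the current data and with the a-priori constraints, and the filter moves its estimate $u_n$ toward it. The Adaptive Projected Subgradient Method (APSM) of Yamada and Ogura [2] is a common framework for such filters. Slavakis, Yamada and Ogura extended it to constraints given by a strongly attracting nonexpansive mapping [1, 3]. Later work allows time-varying mappings [4] and perturbations [5].

A set $\Omega_n$ may be visited only once, so the limit $\hat u$ of the estimates need not belong to it. The convergence theorem describes the limit instead by

$$\hat u\in\overline{\liminf_{n\to\infty}\Omega_n},\qquad \liminf_{n\to\infty}\Omega_n:=\bigcup_{N\ge0}\bigcap_{n\ge N}\Omega_n. \tag{1}$$

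Thus $\hat u$ is approximated by systems that agree exactly with all but finitely many data. This is stronger than $d(\hat u,\Omega_n)\to0$. It is proved in [1, Theorem 7.4, Proposition 9.2] when the sets $\Omega_n$ contain a common ball, and we know of no earlier proof without an interior point assumption. In infinite dimensions this assumption excludes sets as simple as $\ell^2_+$.

We therefore ask: *for which closed convex sets $C$ does the inclusion $C\subset\Omega_n$, $\forall n$, imply (1)?* The answer is expressed by a constant $\tau(C)\in[0,\infty]$, which bounds triangular sums of affine functions that are nonnegative on $C$. For the parallel projection algorithm of [1, Example 8], with the parameter bounds of [1, Proposition 9], we prove the following.

- If $\tau(C)<\infty$, then (1) holds, and $d(u_N,\bigcap_{n\ge N}\Omega_n)$ is comparable to $\|u_N-\hat u\|$.
- If $\tau(C)=\infty$ and $C$ is not a hyperplane, then some strongly convergent run has $\liminf_n\Omega_n=C$ and $\hat u\notin C$.

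Unlike the existence of an interior point, the condition $\tau(C)<\infty$ is not invariant under linear isomorphisms. It holds for $\{x\in\ell^2(\mathbb Z):x\ge0\}$. It fails for $\{x:x+\epsilon Lx\ge0\}$, where $L$ is the ideal half-band lowpass filter and $\epsilon>0$ is arbitrary. Section 3 contains the main theorem, which also settles the question for general convex objectives. Section 4 finds the sharp singular value condition under which a change of metric is harmless, and Section 5 gives examples.

Several ingredients are known. The link between Fejér monotonicity and the order of a dual cone appears in [6, Proposition 2.4], and weak convergence of Fejér monotone sequences with respect to $\ell^2_+$ is noted in [7, Remark 2.7]. Goffin [8] used obtuse cones to analyze the relaxation method. Producing a common point by a convex combination goes back to Gubin, Polyak and Raik [9]. Our estimates of triangular sums adapt the Rademacher–Menshov argument [10], the work of Kwapień and Pełczyński on the main triangle projection [11], and Macaev's theorem on triangular truncation [12]. The contribution of this paper is that such sums decide the validity of (1).

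## 2. Preliminaries

We write $B[x,r]$ for a closed ball, $P_S$ for the metric projection onto a nonempty closed convex set $S$, and $\operatorname{lev}_{\le0}(\Theta):=\{x:\Theta(x)\le0\}$. Hyperplanes are closed, and $\operatorname{span}$ denotes the algebraic linear span. Throughout, $C\subset\mathcal H$ is a nonempty closed convex set, and *the origin is chosen in $C$*. The dual of a closed convex cone $K$ is $K^*:=\{a:\langle a,x\rangle\ge0,\ \forall x\in K\}$.

**[Fact 1]** (Moreau; see [13, Chapter 6]) Every $a\in\mathcal H$ can be written as $a=a^+-a^-$, with $a^+\in K^*$, $a^-\in K$, and $\langle a^+,a^-\rangle=0$. □

### 2.1 The APSM

Let $T:\mathcal H\to\mathcal H$ be strongly attracting nonexpansive. That is, $T$ is nonexpansive, $\operatorname{Fix}(T)\neq\emptyset$, and for some $\eta>0$,
$$\eta\|x-T(x)\|^2\le\|x-z\|^2-\|T(x)-z\|^2,\qquad \forall x\in\mathcal H,\ \forall z\in\operatorname{Fix}(T).$$
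The identity $I$ is allowed. Fix $\varepsilon_1,\varepsilon_2>0$.

Given continuous convex functions $\Theta_n:\mathcal H\to[0,\infty)$, subgradients $\Theta_n'(u_n)$, and $\lambda_n\in[\varepsilon_1,2-\varepsilon_2]$, the APSM is

$$v_n:=u_n-\lambda_n\frac{\Theta_n(u_n)}{\|\Theta_n'(u_n)\|^2}\Theta_n'(u_n),\qquad u_{n+1}:=T(v_n),$$

where $v_n:=u_n$ if $\Theta_n'(u_n)=0$. Put $\Omega_n:=\operatorname{Fix}(T)\cap\operatorname{lev}_{\le0}(\Theta_n)$. We speak of a *run over $C$* if $C\subset\Omega_n$, $\forall n$. A run is *admissible* if it meets the hypotheses of [1, Theorem 7.4] other than the interior point condition:

- $u_n\to\hat u\in\operatorname{Fix}(T)$ strongly, and $\Theta_n(u_n)\to0$;
- $\inf\{\Theta_n(u_n):d(u_n,\operatorname{lev}_{\le0}(\Theta_n))\ge\epsilon\}>0$, $\forall\epsilon>0$.

In particular, $d(u_n,\operatorname{lev}_{\le0}(\Theta_n))\to0$ along an admissible run.

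The parallel projection form of the APSM [1, Example 8] uses, at time $n$, finitely many closed convex sets $S_i^{(n)}$. Their weights $\omega_i^{(n)}\ge\omega_0>0$ sum to $1$. With $a_i^{(n)}:=P_{S_i^{(n)}}(u_n)-u_n$, the algorithm is

$$v_n:=u_n+\mu_n\sum_i\omega_i^{(n)}a_i^{(n)},\qquad u_{n+1}:=T(v_n),$$

$$\mu_n\in[\varepsilon_1\mathcal M_n,(2-\varepsilon_2)\mathcal M_n],\qquad \mathcal M_n:=\frac{\sum_i\omega_i^{(n)}\|a_i^{(n)}\|^2}{\|\sum_i\omega_i^{(n)}a_i^{(n)}\|^2}\ge1,$$

where $\mathcal M_n:=1$ if all $a_i^{(n)}$ vanish. Here we put $\Omega_n:=\operatorname{Fix}(T)\cap\bigcap_iS_i^{(n)}$, and we speak of a *projection run over $C$* if $C\subset\Omega_n$, $\forall n$. In [1], only the sets that do not contain $u_n$ enter $\Omega_n$. Our choice makes (1) stronger, and the two choices agree in our counterexamples.

**[Fact 2]** [1, Theorem 7, Proposition 9, and their proofs]

1. For both algorithms, $\|u_{n+1}-z\|\le\|v_n-z\|\le\|u_n-z\|$, $\forall z\in\Omega_n$.
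2. If $C$ contains a nonempty relatively open subset of a hyperplane, then every projection run over $C$ converges strongly to a point of $\operatorname{Fix}(T)$.
3. If $\operatorname{int}(C)\ne\emptyset$, then every admissible run over $C$ satisfies (1). □

### 2.2 Nonnegative affine functions

We identify a continuous affine function $f$ with $(\nabla f,f(0))\in\mathcal H\times\mathbb R$, and give it the Hilbert norm $\|f\|^2:=\|\nabla f\|^2+f(0)^2$. Then $|f(x)|\le(1+\|x\|)\|f\|$. Let $\mathcal A$ be the closed convex cone of those $f$ that are nonnegative on $C$. By separation, $C=\{x:f(x)\ge0,\ \forall f\in\mathcal A\}$.

The *triangular constant* $\tau(C)$ is the least $\tau\ge0$ such that

$$\Big|\sum_{1\le k\le m\le n}\langle\nabla f_k,\nabla g_m\rangle\Big|\le\tau\,\Big\|\sum_{k=1}^nf_k\Big\|\,\Big\|\sum_{m=1}^ng_m\Big\|,\qquad\forall n,\ \forall f_k,g_m\in\mathcal A. \tag{2}$$

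If there is no such $\tau$, then $\tau(C):=\infty$. Moving the origin gives an equivalent norm on affine functions, so it does not affect the finiteness of $\tau(C)$. For a cone $K$, we have $\mathcal A=K^*\times[0,\infty)$, so it suffices to test (2) on linear functions with gradients in $K^*$.

The second part of the next result is a form of Krein's classical duality between generating and normal cones.

**[Proposition 3]**

1. If $\tau:=\tau(C)<\infty$, then every finite family $(f_k)\subset\mathcal A$ satisfies
$$\sum_k\|\nabla f_k\|^2\le2\tau\Big\|\sum_kf_k\Big\|^2. \tag{3}$$
2. If $\tau(C)<\infty$ or $\operatorname{span}(C)=\mathcal H$, then there is $\nu<\infty$ such that every finite family $(f_k)\subset\mathcal A$ satisfies
$$\Big\|\sum_k\theta_kf_k\Big\|\le\nu\Big\|\sum_kf_k\Big\|,\qquad\forall\theta_k\in[-1,1]. \tag{4}$$ □

**Proof.** For $g_k=f_k$, the sum in (2) equals $\frac12\|\sum\nabla f_k\|^2+\frac12\sum\|\nabla f_k\|^2$. This gives (3).

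Let $\tau<\infty$. By convexity, it suffices to prove (4) for $\theta_k=\pm1$. Let $F_\pm$ be the sum of the $f_k$ with $\theta_k=\pm1$, and let $F:=F_++F_-$. By (3), $\|\nabla F_+-\nabla F_-\|^2\le4\tau\|F\|^2$. Also $|F_+(0)-F_-(0)|\le F(0)$. Hence $\nu=\sqrt{1+4\tau}$ works.

Let $\operatorname{span}(C)=\mathcal H$. The functions $\sum\theta_kf_k$ with $\|\sum f_k\|\le1$ are bounded in modulus by $1+\|z\|$ at each $z\in C$. Every point of $\mathcal H$ is an affine combination of points of $C$, so these functions are pointwise bounded on $\mathcal H$. The uniform boundedness principle gives (4). □

**[Proposition 4]** Assume that $\tau(C)<\infty$ and $\operatorname{int}(C)=\emptyset$. Then there are an orthonormal sequence $(e_i)_{i\ge0}\subset\mathcal H$ and functions $h_i\in\mathcal A$ with $\|h_i\|=1$ and $\|h_i-\langle e_i,\cdot\rangle\|\le2^{-i}$. □

**Proof.** Let $\Sigma:=\{f\in\mathcal A:\|f\|=1\}$, and let $Z\subset\mathcal A$ be its closed convex hull, which is weakly compact.

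Suppose that $0\notin Z$. By separation, there is $(z,t)\in\mathcal H\times\mathbb R$ with $\langle\nabla f,z\rangle+tf(0)\ge\|f\|$, $\forall f\in\mathcal A$. The choice $f=1$ gives $t\ge1$. Then every $f\in\mathcal A$ is nonnegative on $B[z/t,1/t]$, so this ball lies in $C$, a contradiction.

Thus $0\in Z$. By (4), $\mathcal A\cap(-\mathcal A)=\{0\}$, so $0$ is an extreme point of $Z$. Milman's theorem [14, Theorem 3.25], applied in the weak topology, says that every extreme point of $Z$ lies in the weak closure of $\Sigma$.

Given $e_0,\dots,e_{i-1}$, we can therefore choose $h_i\in\Sigma$ whose orthogonal projection onto the span of $1,\langle e_0,\cdot\rangle,\dots,\langle e_{i-1},\cdot\rangle$ has norm at most $2^{-i-1}$. Subtracting this projection and normalizing gives $\langle e_i,\cdot\rangle$. □

### 2.3 Fejér monotone sequences

Let $(u_n)$ be Fejér monotone with respect to $C$, that is, $\|u_{n+1}-z\|\le\|u_n-z\|$, $\forall z\in C$, $\forall n$. Put $R:=1+\|u_0\|$ and

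$$F_{m,n}:=\tfrac12\big(\|u_m-\cdot\|^2-\|u_n-\cdot\|^2\big)\in\mathcal A,\qquad m\le n.$$

Since $\|u_n\|\le\|u_0\|$, we have

$$\nabla F_{m,n}=u_n-u_m,\qquad\|F_{m,n}\|\le R\|u_n-u_m\|. \tag{5}$$

If $u_n\to\hat u$, we put $u_\infty:=\hat u$ and allow the index $\infty$ in (5).

**[Proposition 5]** Assume that $\tau:=\tau(C)<\infty$. Then $(u_n)$ converges strongly to some $\hat u$. Moreover, fix $N\ge0$, a family $(S_\iota)$ of closed convex supersets of $C$, and times $n(\iota)\in\{N,N+1,\dots,\infty\}$. If $D^2:=\sum_\iota d^2(u_{n(\iota)},S_\iota)<\infty$, then

$$d\Big(u_N,\bigcap_\iota S_\iota\Big)\le R\big(\tau R\|u_N-\hat u\|+\sqrt{2\tau}\,D\big). \tag{6}$$ □

**Proof.** By (3) and (5), $\sum_k\|u_{n_{k+1}}-u_{n_k}\|^2<\infty$ for every subsequence $(n_k)$. Hence $(u_n)$ is a Cauchy sequence.

Fix $\epsilon>\tau R\|u_N-\hat u\|+\sqrt{2\tau}D$, and put $p_\iota:=P_{S_\iota}(u_{n(\iota)})$. Take distinct indices $\iota_1,\dots,\iota_M$, ordered so that $n_m:=n(\iota_m)$ is nondecreasing. Take also $g_1,\dots,g_M\in\mathcal A$, with sum $G$. Set $n_0:=N$, $n_{M+1}:=\infty$, and $g_{M+1}:=0$. Applying (2) to $f_k:=F_{n_{k-1},n_k}$, $1\le k\le M+1$, we obtain

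$$\sum_m\langle u_{n_m}-u_N,\nabla g_m\rangle\le\tau R\|u_N-\hat u\|\,\|G\|.$$

By the Cauchy–Schwarz inequality and (3), $\sum_m\langle p_{\iota_m}-u_{n_m},\nabla g_m\rangle\le\sqrt{2\tau}D\|G\|$. Therefore

$$s:=\sum_m\langle p_{\iota_m}-u_N,\nabla g_m\rangle\le\epsilon\|G\|.$$

The pairs $(G,s)$ obtained in this way form a convex cone, which is disjoint from the open convex cone $\{(G,s):s>\epsilon\|G\|\}$. Take a continuous linear functional that is nonpositive on the first cone and positive on the second. It is positive at $(0,1)$, so it can be normalized to
$$(G,s)\mapsto s-\langle y,\nabla G\rangle-tG(0).$$
Positivity on the second cone gives $\|y\|^2+t^2\le\epsilon^2$. Nonpositivity on the first gives

$$\langle p_\iota-u_N,\nabla g\rangle\le\langle y,\nabla g\rangle+tg(0),\qquad\forall\iota,\ \forall g\in\mathcal A.$$

Put $z_\iota:=(y+u_N-p_\iota)/\epsilon$. Then $g(z_\iota)\ge(1-t/\epsilon)g(0)\ge0$, $\forall g\in\mathcal A$, so $z_\iota\in C$. Consequently,

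$$w:=\frac{u_N+y}{1+\epsilon}=\frac{p_\iota+\epsilon z_\iota}{1+\epsilon}\in S_\iota,\qquad\forall\iota.$$

Since $\|w-u_N\|\le\|y\|+\epsilon\|u_N\|\le R\epsilon$, we obtain (6). □

### 2.4 Convex hulls

For $v\in\mathcal H$, let $S(v)$ be the closed convex hull of $C\cup\{v\}$.

**[Proposition 6]**

1. If $\langle v-u,z-v\rangle\ge0$, $\forall z\in C$, then $v=P_{S(v)}(u)$.
2. Assume (4), and let $(p_n)\subset\mathcal H$ be bounded. Suppose that, for every $N$, the sums $\sum_{n\ge N}g_n(p_n)$ are unbounded above over the finitely supported families $(g_n)_{n\ge N}\subset\mathcal A$ with $\|\sum g_n\|\le1$. Then $\liminf_nS(p_n)=C$. □

**Proof.** The inequality in part 1 extends to all $z\in S(v)$, and it then characterizes the projection.

For part 2, suppose that $y\notin C$ and $y\in S(p_n)$, $\forall n\ge N$. For each such $n$, the point $y$ is a limit of points $tp_n+(1-t)z$ with $t\in[0,1]$ and $z\in C$. Along a subsequence, the coefficients $t$ converge to some $t_n\in[0,1]$. Hence
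$$f(y)\ge t_nf(p_n),\qquad\forall f\in\mathcal A.$$

Choose $\psi\in\mathcal A$ with $\psi(y)=-1$, and put $c:=\sup_n|\psi(p_n)|<\infty$. Taking $f=\psi$ gives $t_n\ge1/c$. By (4),

$$\sum_ng_n(p_n)\le c\sum_n|g_n(y)|\le c\nu(1+\|y\|)$$

for all the families in question. This contradicts the assumption. □

### 2.5 Triangular sums of finite rank

The following version of the Rademacher–Menshov inequality is needed only in Sections 4 and 5.

**[Proposition 7]** Let $a_1,\dots,a_n,b_1,\dots,b_n\in\mathcal H$ satisfy $\|\sum\theta_ka_k\|\le\alpha$ and $\|\sum\theta_kb_k\|\le\beta$, $\forall\theta_k\in[-1,1]$. If $E$ is a bounded linear operator of rank at most $r\ge1$, then

$$\Big|\sum_{k\le m}\langle Ea_k,b_m\rangle\Big|\le(3+2\log_2r)\,\|E\|\,\alpha\beta.$$ □

**Proof.** Replace $a_k$ by $Ea_k$, project $b_m$ onto the range of $E$, and rescale. We may then assume that $\mathcal H=\mathbb R^r$, $E=I$, and $\alpha=\beta=1$. Summing over coordinates gives $\sum\|a_k\|\le r$ and $\sum\|b_m\|\le r$.

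Let $s:[0,1]\to\mathbb R^r$ traverse the polygon $0,a_1,a_1+a_2,\dots$ at constant speed, with $s(t_m)=\sum_{k\le m}a_k$. We must estimate $\sum_m\langle s(t_m),b_m\rangle$. Put $t^{(j)}:=2^{-j}\lfloor2^jt\rfloor$ and $J:=\lceil2\log_2r\rceil$.

Replacing every $t_m$ by $t_m^{(J)}$ changes the sum by at most $r^22^{-J}\le1$. For $j\ge1$, passing from $t_m^{(j)}$ to $t_m^{(j-1)}$ changes it by

$$\sum_{l\text{ odd}}\Big\langle s(l2^{-j})-s((l-1)2^{-j}),\sum_{m:\,t_m^{(j)}=l2^{-j}}b_m\Big\rangle.$$

In each of these two families of vectors indexed by $l$, all signed sums have norm at most $1$. Averaging over the signs shows that the squared norms in each family sum to at most $1$. So the change is at most $1$ in modulus.

Finally, $t_m^{(0)}\in\{0,1\}$, and the sum with these times has modulus at most $1$. The total is at most $J+2$. □

## 3. The Limit of the APSM over an Arbitrary Closed Convex Set

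The following theorem extends the description of $\hat u$ in [1] from balls to all sets with a finite triangular constant. It also shows that no further extension is possible, except to hyperplanes.

**[Theorem 8]** (*Characterization of the limit*) Let $C\ni0$ be closed and convex, and let $\tau:=\tau(C)$.

1. (*Square summable distances*) Assume $\tau<\infty$. Every run over $C$ converges strongly to some $\hat u\in\operatorname{Fix}(T)$. If $\sum_nd^2(u_n,\operatorname{lev}_{\le0}(\Theta_n))<\infty$, then (1) holds.

2. (*Linear estimate*) Assume $\tau<\infty$. Every projection run over $C$ converges strongly and satisfies (1). Moreover, $\forall N\ge0$,
$$\frac12\|u_N-\hat u\|\le d\Big(u_N,\bigcap_{n\ge N}\Omega_n\Big)\le\tau(1+\|u_0\|)^2\Big(1+\frac2{\varepsilon_1\omega_0}\Big)\|u_N-\hat u\|. \tag{7}$$

3. (*Failure*) Assume that $\tau=\infty$ and that $C$ is not a hyperplane. Then there is $u_0\notin C$ with the following property. For every $r\in(0,d(u_0,C))$, there are closed convex sets $S_n\supset C$ such that

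   a. the sequence $u_{n+1}:=P_{S_n}(u_n)$ stays in $B[u_0,r]$, converges strongly, and has $u_n\notin S_n$, $\forall n$;

   b. $\liminf_nS_n=C$.

   In particular, (1) fails for this projection run.

4. (*Sharpness of square summability*) Assume $\tau<\infty$ and $\operatorname{int}(C)=\emptyset$. Let $\delta_n\in(0,1]$ satisfy $\delta_n\to0$ and $\sum\delta_n^2=\infty$. Then there is an admissible run over $C$, with $T=I$ and $\lambda_n=1$, such that $d(u_n,\Omega_n)\le\delta_n$, $\liminf_n\Omega_n=C$, and $\hat u\notin C$.

5. (*Hyperplanes*) If $C$ is a hyperplane, then every projection run and every admissible run over $C$ converges strongly and satisfies (1). □

**Proof of Theorem 8.1.** By Fact 2.1, the sequence $u_0,v_0,u_1,v_1,\dots$ is Fejér monotone with respect to $C$. By Proposition 5, it converges strongly to some $\hat u$. Since $u_{n+1}=T(v_n)$ and $T$ is continuous, $\hat u\in\operatorname{Fix}(T)$.

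Apply (6) to $(u_n)$, using the set $\operatorname{Fix}(T)$ at time $\infty$ and the set $\operatorname{lev}_{\le0}(\Theta_n)$ at each time $n\ge N$. The right-hand side tends to $0$ as $N\to\infty$, and (1) follows. □

**Proof of Theorem 8.2.** As above, $u_n\to\hat u\in\operatorname{Fix}(T)$. Put
$$f_i^{(n)}:=\langle a_i^{(n)},\,\cdot-u_n-a_i^{(n)}\rangle.$$
This function is nonnegative on $S_i^{(n)}$, so it belongs to $\mathcal A$. Expanding $\|v_n-\cdot\|^2$ gives, for any projection run over $C$,

$$F_{n,n+1}=\sum_i\mu_n\omega_i^{(n)}f_i^{(n)}+c_n+\tfrac12\big(\|v_n-\cdot\|^2-\|u_{n+1}-\cdot\|^2\big), \tag{8}$$

where

$$c_n:=\mu_n\Big(1-\frac{\mu_n}{2\mathcal M_n}\Big)\sum_i\omega_i^{(n)}\|a_i^{(n)}\|^2\ge\frac{\varepsilon_1\varepsilon_2\omega_0}2\sum_i\|a_i^{(n)}\|^2. \tag{9}$$

Every term on the right of (8) belongs to $\mathcal A$, and $\mu_n\omega_i^{(n)}\ge\varepsilon_1\omega_0$. Insert (8) into $F_{N,\infty}=\sum_{n=N}^{N'-1}F_{n,n+1}+F_{N',\infty}$, apply (3), and let $N'\to\infty$. By (5), this yields

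$$D:=\Big(\sum_{n\ge N}\sum_id^2(u_n,S_i^{(n)})\Big)^{1/2}\le\frac{\sqrt{2\tau}\,R}{\varepsilon_1\omega_0}\|u_N-\hat u\|.$$

Now apply (6), using $\operatorname{Fix}(T)$ at time $\infty$ and the sets $S_i^{(n)}$ at each time $n\ge N$. This gives the upper bound in (7), and hence (1). The lower bound holds because $\|\hat u-z\|\le\|u_N-z\|$, $\forall z\in\bigcap_{n\ge N}\Omega_n$. □

**Proof of Theorem 8.3.** We take $S_n:=S(u_{n+1})$. By Proposition 6.1, it suffices to construct a convergent sequence in $B[u_0,r]$ such that $\liminf_nS(u_n)=C$ and

$$u_{n+1}\neq u_n,\qquad\langle u_{n+1}-u_n,z-u_{n+1}\rangle\ge0,\quad\forall z\in C,\ \forall n. \tag{10}$$

*Case 1: $\operatorname{span}(C)\ne\mathcal H$.* There is $x\notin C$ with $V:=\operatorname{span}(C\cup\{x\})\ne\mathcal H$. Indeed, if $C\ne\operatorname{span}(C)$, take $x\in\operatorname{span}(C)\setminus C$. Otherwise $C$ is a closed subspace of codimension at least $2$, and any $x\notin C$ works.

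Let $K$ be the closed convex cone generated by $C-x$. We claim that $K\subset V$. Let $k=\lim_j\theta_j(z_j-x)$, with $\theta_j\ge0$ and $z_j\in C$. Since $d(x,C)>0$, the $\theta_j$ are bounded by some $c>0$, and we may assume $\theta_j\to\theta$. Then $(k+\theta x)/c=\lim_j\theta_jz_j/c\in C$, which proves the claim.

Fix $p\notin V$, and put $e:=P_C(x)-x\in V$. By Fact 1, there are $d_\pm\in K^*\cap(\pm p+K)$. The vectors $b_\pm:=d_\pm+e$ satisfy

$$b_\pm\in\pm p+V,\qquad\langle b_\pm,z-x\rangle\ge\|e\|^2>0,\quad\forall z\in C.$$

For $\epsilon>0$, put $u_0:=x$, $u_1:=x+\epsilon b_+$, and, for $n\ge1$,

$$u_{n+1}:=\begin{cases}u_n+3\epsilon2^{-n}b_-,&n\text{ odd},\\ u_n+3\epsilon2^{-n}b_+,&n\text{ even}.\end{cases}$$

This sequence converges and stays within distance $4\epsilon\max\|b_\pm\|$ of $x$. For small $\epsilon$, it therefore lies in $B[x,r]$ and satisfies (10). By induction,

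$$u_n-x\in\epsilon(-\tfrac12)^{n-1}p+V,\qquad n\ge1. \tag{11}$$

Let $y\in S(u_n)\cap S(u_{n+1})$, with $n\ge1$. Write $y=\lim_j(t_ju_n+(1-t_j)z_j)$, where $z_j\in C$ and $t_j\to t$ in $[0,1]$. Then $y-x\in t(u_n-x)+K$. Likewise, $y-x\in t'(u_{n+1}-x)+K$ for some $t'\in[0,1]$.

By (11), $(t+t'/2)p\in V$, so $t=0$. Hence $z_j\to y$, and $y\in C$. This shows that $\liminf_nS(u_n)=C$.

*Case 2: $\operatorname{span}(C)=\mathcal H$.* Now (4) is available. Since $\tau=\infty$, we have $C\ne\mathcal H$. Take any $u_0\notin C$. Choose $h\in\mathcal A$ with $h\le-1$ on $B[u_0,r]$, and put $e:=\nabla h\ne0$.

For a finite family $\mathbf f=(f_1,\dots,f_n)\subset\mathcal A$, put $s_m:=\sum_{k\le m}\nabla f_k$ and

$$\mathfrak m(\mathbf f):=\sup\Big\{\sum_{m=1}^n\langle s_m,\nabla g_m\rangle:\ g_m\in\mathcal A,\ \Big\|\sum_mg_m\Big\|\le1\Big\}.$$

This number is finite by (4). We claim that $\mathfrak m(\mathbf f)/\|\sum f_k\|$ is unbounded. Indeed,

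$$\sum_{k\le m}\langle\nabla f_k,\nabla g_m\rangle=\Big\langle\sum_k\nabla f_k,\sum_m\nabla g_m\Big\rangle-\sum_{m<k}\langle\nabla g_m,\nabla f_k\rangle.$$

The last sum is the triangular sum of $(0,g_1,\dots,g_n)$ and $(f_1,\dots,f_n,0)$. A one-sided bound in (2) would therefore imply a two-sided bound, contrary to $\tau=\infty$.

We now construct one stage of the run. Let $M>0$, and let $B[u,\epsilon]\subset B[u_0,r]$ with $\epsilon>0$. By the claim and by scaling, for any $\delta>0$ there is $\mathbf f$ with

$$\mathfrak m(\mathbf f)=M,\qquad\Big\|\sum_kf_k\Big\|\le\delta.$$

By (4), $\|s_k\|\le\nu\delta$. Put

$$\bar t_k:=|f_k(u)|+\max\{\langle s_k,\nabla f_k\rangle,0\}+|\langle e,\nabla f_k\rangle|.$$

To sum the middle terms, use the definition of $\mathfrak m(\mathbf f)$ with $g_k:=f_k$ when $\langle s_k,\nabla f_k\rangle>0$, and $g_k:=0$ otherwise. By (4), their sum is at most $M\nu\delta$. The other terms are controlled directly by (4), and so

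$$\sum_k\bar t_k\le\nu\delta\,(1+\|u\|+M+\|e\|).$$

Choose $t_k\in[\bar t_k,\bar t_k+\delta/n]$ with $\nabla f_k+t_ke\ne0$. Define

$$\vartheta_k:=t_1+\dots+t_k,\qquad w_0:=u,\qquad w_k:=u+s_k+\vartheta_ke.$$

If $\delta$ is small enough, then $\vartheta_n\le1$ and all $w_k$ lie in $B[u,\epsilon]$. It follows that $f_k(w_k)\le t_k$ and $h(w_k)\le-1$. Thus $\varphi_k:=f_k+t_kh\in\mathcal A$ satisfies $\varphi_k(w_k)\le0$ and $\nabla\varphi_k=w_k-w_{k-1}\neq0$. For $z\in C$,

$$\langle w_k-w_{k-1},z-w_k\rangle=\varphi_k(z)-\varphi_k(w_k)\ge0.$$

So the steps of $w_0,\dots,w_n$ satisfy (10).

Next, choose $g_m\in\mathcal A$ with $\|\sum g_m\|\le1$ and $\sum\langle s_m,\nabla g_m\rangle\ge M/2$. Since $\|\sum\vartheta_mg_m\|\le\nu$, we obtain

$$\sum_mg_m(w_m)\ge M/2-(1+\|u_0\|+r)-\nu\|e\|. \tag{12}$$

Finally, concatenate such stages, starting at $u_0$. Stage $j\ge1$ uses $M:=j$ and $\epsilon:=2^{-j}r$, and starts where the preceding stage ended. The resulting sequence lies in $B[u_0,r]$, is Cauchy, and satisfies (10). By (12) and Proposition 6.2, $\liminf_nS(u_n)=C$. □

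**Proof of Theorem 8.4.** Take $(e_n)$ and $(h_n)$ from Proposition 4. Fix $u_0\notin C$ and $q\ge2$ with $2/q<d(u_0,C)$. Define recursively

$$p_n:=u_n+\delta_ne_n,\qquad q_n:=2^nq,\qquad\Theta_n:=d(\cdot,S(p_n))^{q_n}/q_n,$$

and obtain $u_{n+1}$ by the APSM with $T=I$ and $\lambda_n=1$.

Then $\Omega_n=S(p_n)$, $d(u_n,\Omega_n)\le\delta_n$, and $\|u_{n+1}-u_n\|=d(u_n,\Omega_n)/q_n\le2^{-n}/q$. Hence $u_n\to\hat u\notin C$, with $\|u_n-\hat u\|\le2^{-n}$. Also $\Theta_n(u_n)\to0$. For each $\epsilon>0$, only finitely many $n$ have $d(u_n,\Omega_n)\ge\epsilon$, and these have $\Theta_n(u_n)>0$. So the run is admissible.

Fix $N$. For $N\le n\le N'$, put $g_n:=\delta_nh_n$, and let $\Delta^2:=\sum_{n=N}^{N'}\delta_n^2$. The sum $G:=\sum g_n$ satisfies $\|G\|\le\Delta+2$, while

$$\begin{aligned}\sum_ng_n(p_n)&=G(\hat u)+\sum_n\delta_n\langle\nabla h_n,u_n-\hat u\rangle+\sum_n\delta_n^2\langle\nabla h_n,e_n\rangle\\&\ge\Delta^2-(\Delta+2)(1+\|\hat u\|)-4.\end{aligned}$$

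Divide by $\Delta+2$ and let $N'\to\infty$. Since $\Delta\to\infty$, Proposition 6.2 gives $\liminf_n\Omega_n=C$. □

**Proof of Theorem 8.5.** Write $C=\{x:\langle a,x\rangle=0\}$, with $\|a\|=1$. Every closed convex superset $S$ of $C$ has the form $\{x:\langle a,x\rangle\in J\}$, where $J\ni0$ is a closed interval. Thus, for $\theta\in(0,1)$,

$$d(x,S)\le(1-\theta)\,d(x,C)\ \Longrightarrow\ \theta x\in S. \tag{13}$$

A projection run converges to some $\hat u\in\operatorname{Fix}(T)$, by Fact 2.2. Evaluating (8) at $0$ and summing gives $\sum c_n<\infty$. By (9), $\max_id(\hat u,S_i^{(n)})\to0$. For an admissible run, we likewise have $\hat u\in\operatorname{Fix}(T)$ and $d(\hat u,\operatorname{lev}_{\le0}(\Theta_n))\to0$.

If $\hat u\in C$, then (1) is clear. Otherwise, (13) and the convexity of $\operatorname{Fix}(T)$ give $\theta\hat u\in\liminf_n\Omega_n$, $\forall\theta\in(0,1)$. Letting $\theta\to1$ completes the proof of Theorem 8. □

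The question of Section 1 is now answered for both algorithms.

**[Corollary 9]**

1. All projection runs over $C$ converge strongly and satisfy (1) if and only if $\tau(C)<\infty$ or $C$ is a hyperplane.
2. All admissible runs over $C$ satisfy (1) if and only if $\operatorname{int}(C)\ne\emptyset$ or $C$ is a hyperplane. □

**Proof.** Part 1 follows from Theorem 8.2, 8.3 and 8.5. In part 2, sufficiency follows from Fact 2.3 and Theorem 8.5. Necessity follows from Theorem 8.4 if $\tau(C)<\infty$. If $\tau(C)=\infty$, it follows from Theorem 8.3, whose run is the admissible run with $\Theta_n:=d(\cdot,S_n)$, $T=I$, and $\lambda_n=1$. □

## 4. Change of the Metric

Adaptive filters often project in a metric $\langle x,y\rangle_Q:=\langle Qx,y\rangle$ [15]. Here $Q$ is a bounded, self-adjoint, positive operator with bounded inverse. Let $\tau_Q(C)$ be the triangular constant for this inner product.

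The gradient of $f$ in the new metric is $Q^{-1}\nabla f$, and the norm of affine functions changes to an equivalent one. Hence $\tau_Q(C)<\infty$ if and only if (2) holds, with some constant, for the sums $\sum_{k\le m}\langle Q^{-1}\nabla f_k,\nabla g_m\rangle$.

Let $s_1(E)\ge s_2(E)\ge\cdots$ denote the singular values of a compact operator $E$. The *Macaev ideal* consists of those $E$ with $\sum_ns_n(E)/n<\infty$.

**[Theorem 10]** (*Dependence on the inner product*)

1. (*Stability*) If $\tau(C)<\infty$ and $Q-I$ belongs to the Macaev ideal, then $\tau_Q(C)<\infty$.
2. (*Sharpness*) Assume $\operatorname{int}(C)=\emptyset$. Let $(\sigma_n)_{n\ge1}$ decrease to $0$, with $\sum_n\sigma_n/n=\infty$. Then there is $Q$ such that $Q-I$ is compact, $s_n(Q-I)\le\sigma_n$, $\forall n$, and $\tau_Q(C)=\infty$. □

**Proof of Theorem 10.1.** The operator $E:=Q^{-1}-I=-Q^{-1}(Q-I)$ also belongs to the Macaev ideal. Write $s_r:=s_r(E)$. The singular value decomposition gives $E=\sum_{r\ge1}(s_r-s_{r+1})U_r$, where $\|U_r\|\le1$ and $U_r$ has rank at most $r$. By (4) and Proposition 7,

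$$\Big|\sum_{k\le m}\langle E\nabla f_k,\nabla g_m\rangle\Big|\le\nu^2\Big\|\sum f_k\Big\|\Big\|\sum g_m\Big\|\sum_{r\ge1}(s_r-s_{r+1})(3+2\log_2r).$$

The last series equals $3s_1+2\sum_{r\ge2}s_r\log_2\frac r{r-1}$, which is finite. Adding (2) proves the claim. □

**Proof of Theorem 10.2.** If $\tau(C)=\infty$, take $Q=I$. Otherwise, take $(e_i)$ and $(h_i)$ from Proposition 4.

Put $\gamma_l:=\sigma_{4l}/(2\max\{1,\sigma_1\})$. By monotonicity, $\sum_l\gamma_l/l=\infty$. So there are $0=l_0<l_1<\cdots$ such that, with $r_j:=l_j-l_{j-1}$,

$$\sum_{r=1}^{r_j}\frac{\gamma_{l_{j-1}+r}}{\pi r}>j.$$

For $n>2r_j$, consider the $n\times n$ matrix

$$B^{(j)}_{km}:=\frac2n\sum_{r=1}^{r_j}\gamma_{l_{j-1}+r}\sin\frac{2\pi r(m-k)}n.$$

By the orthogonality of discrete sines and cosines, its nonzero singular values are $\gamma_{l_{j-1}+1},\dots,\gamma_{l_j}$, each taken twice. As $n\to\infty$,

$$\frac1n\sum_{k\le m}B^{(j)}_{km}\to\sum_{r=1}^{r_j}2\gamma_{l_{j-1}+r}\int_0^1(1-t)\sin(2\pi rt)\,dt=\sum_{r=1}^{r_j}\frac{\gamma_{l_{j-1}+r}}{\pi r}.$$

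Fix $n=n_j$ so that $\sum_{k\le m}B^{(j)}_{km}\ge jn_j$.

Choose mutually distinct indices $\alpha(j,k)$ and $\beta(j,k)$, for $j\ge1$ and $1\le k\le n_j$. Let $E$ be the self-adjoint operator with

$$\langle Ee_{\alpha(j,k)},e_{\beta(j,m)}\rangle=B^{(j)}_{km}.$$

All other entries, apart from the symmetric ones, are zero, and $E$ vanishes on the orthogonal complement of the $e_i$. The nonzero singular values of $E$ are the $\gamma_l$, each taken four times. Thus $E$ is compact, $\|E\|\le\frac12$, and $s_n(E)\le\sigma_n/2$. For $Q:=(I+E)^{-1}$, we have $Q-I=-QE$, so $s_n(Q-I)\le\sigma_n$.

Now take $f_k:=h_{\alpha(j,k)}$ and $g_m:=h_{\beta(j,m)}$. Every subsum of either family has norm at most $\sqrt{n_j}+2\le3\sqrt{n_j}$. Replace first the $\nabla f_k$, and then the $\nabla g_m$, by the corresponding vectors $e_i$. Since $\|Q^{-1}\|\le\frac32$ and $\sum_i2^{-i}=2$, the triangular sum changes by at most $9\sqrt{n_j}+3\sqrt{n_j}$. Hence

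$$\sum_{k\le m}\langle Q^{-1}\nabla f_k,\nabla g_m\rangle\ge jn_j-12\sqrt{n_j},\qquad\Big\|\sum f_k\Big\|\Big\|\sum g_m\Big\|\le9n_j.$$

Letting $j\to\infty$ gives $\tau_Q(C)=\infty$. □

## 5. Examples of Solution Sets

We first exhibit a class of sets with finite triangular constant that contains all sets with interior points. We then show how delicate the condition is for sign constraints on the output of a filter.

**[Example 11]** (*Obtuse cones*) Call a closed convex cone $K$ *obtuse* if $K^*\subset K$. Any two vectors of $K^*$ then have a nonnegative inner product. A triangular sum therefore lies between $0$ and the full double sum, and $\tau(K)\le1$.

The space $\mathcal H$ is obtuse, and so is every self-dual cone. This includes $\mathbb R^d_+$, $\ell^2_+$, $L^2_+$, and the positive semidefinite cone in the space of self-adjoint Hilbert–Schmidt operators. In particular, for $C=\mathbb R^d_+$, the constant in (7) has no explicit dependence on the filter length $d$. □

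**[Example 12]** (*Nonnegative filter output*) Let $\mathcal H=\ell^2(\mathbb Z)$, and let $W$ be a bounded convolution operator with bounded inverse. Let $w$ be its power spectrum, that is, the symbol of $WW^*$. Define

$$K_W:=\{x\in\ell^2(\mathbb Z):Wx\ge0\}.$$

All these cones are linearly isomorphic to $\ell^2_+$ and have empty interior. □

**[Proposition 13]**

1. Let $K$ be a closed convex cone with $\tau(K)<\infty$. If $z+(K\cap B[0,\rho])\subset C$ for some $z\in\mathcal H$ and $\rho>0$, then $\tau(C)<\infty$.
2. If $\dim\mathcal H<\infty$, then $\tau(C)<\infty$ if and only if $\operatorname{int}(C)\ne\emptyset$. In any dimension, $\tau_Q(C)<\infty$ for all $Q$ if and only if $\operatorname{int}(C)\ne\emptyset$.
3. In Example 12, assume that the modulus of continuity $\varpi$ of $w$ satisfies Dini's condition $\int_0^1\varpi(t)\,dt/t<\infty$. Then $\tau(K_W)<\infty$.
4. Let $L$ be the ideal lowpass filter with passband $[-\pi/2,\pi/2]$. Then $\tau(K_{I+\epsilon L})=\infty$, $\forall\epsilon>0$. □

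**Proof of Proposition 13.1.** Move the origin to $z$. Let $f_k\in\mathcal A$ have sum $F$, and write $\nabla f_k=a_k^+-a_k^-$ as in Fact 1. If $a_k^-\ne0$, evaluating $f_k$ at $\rho a_k^-/\|a_k^-\|\in C$ gives $\rho\|a_k^-\|\le f_k(0)$. Hence

$$\sum_k\|a_k^-\|\le\|F\|/\rho,\qquad\Big\|\sum_ka_k^+\Big\|\le(1+1/\rho)\|F\|.$$

By (3) for the cone $K$, every subsum of the $a_k^+$ has norm at most $\sqrt{2\tau(K)}(1+1/\rho)\|F\|$.

Decompose $\nabla g_m=b_m^+-b_m^-$ in the same way. The sum $\sum_{k\le m}\langle a_k^+,b_m^+\rangle$ is controlled by $\tau(K)$. In each of the other three sums, one family has a controlled sum of norms and the other has controlled subsums. This proves (2) for $C$. □

**Proof of Proposition 13.2.** If $\operatorname{int}(C)\ne\emptyset$, then part 1 with $K=\mathcal H$ applies in every metric. The converses follow from Proposition 4, whose conclusion requires $\dim\mathcal H=\infty$, and from Theorem 10.2. □

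**Proof of Proposition 13.3.** We have $K_W^*=W^*\ell^2_+$. Write $G_\phi$ for the convolution operator with real even symbol $\phi$. Since $W^*$ is an isomorphism, it suffices to bound

$$\Gamma(\phi):=\sum_{k\le m}\langle G_\phi\xi_k,\zeta_m\rangle$$

for $\phi=w$, uniformly over $\xi_k,\zeta_m\in\ell^2_+$ whose sums $\xi,\zeta$ have norm at most $1$.

Let first $\phi$ be a trigonometric polynomial of degree at most $r$. Divide $\mathbb Z$ into consecutive blocks of length $r$, with coordinate projections $\Pi_l$. Then $G_\phi=\sum_{|l-l'|\le1}\Pi_{l'}G_\phi\Pi_l$, and each term has rank at most $r$. By positivity, $\|\Pi_l\sum\theta_k\xi_k\|\le\|\Pi_l\xi\|$ for $|\theta_k|\le1$, and likewise for the $\zeta_m$. Proposition 7 gives

$$|\Gamma(\phi)|\le(3+2\log_2r)\|\phi\|_\infty\sum_{|l-l'|\le1}\|\Pi_l\xi\|\|\Pi_{l'}\zeta\|\le3(3+2\log_2r)\|\phi\|_\infty.$$

Put $r_j:=2^{2^j}$. By Jackson's theorem [16, Chapter III], there are real even trigonometric polynomials $\phi_j$ of degree at most $r_j$ with $\|w-\phi_j\|_\infty\le c\,\varpi(1/r_j)$, where $c$ is an absolute constant. Writing $w=\phi_0+\sum_j(\phi_{j+1}-\phi_j)$, we see that $|\Gamma(w)|$ is at most a constant multiple of

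$$\|\phi_0\|_\infty+\sum_j2^j\varpi(2^{-2^j}).$$

By Cauchy's condensation test, this series converges if $\sum_k\varpi(2^{-k})<\infty$, which is equivalent to Dini's condition. □

**Proof of Proposition 13.4.** The operator $L$ is an orthogonal projection, with off-diagonal entries $\sin(\pi(i-j)/2)/(\pi(i-j))$. For $W=I+\epsilon L$, we have $WW^*=I+(2\epsilon+\epsilon^2)L$.

Let $(\mathbf e_i)$ be the standard basis. For $1\le k,m\le n$, the vectors $a_k:=W^*\mathbf e_{4k}$ and $b_m:=W^*\mathbf e_{4m+1}$ belong to $K_W^*$. They satisfy $\|\sum a_k\|\|\sum b_m\|\le(1+\epsilon)^2n$, whereas

$$\sum_{k\le m}\langle a_k,b_m\rangle=\frac{2\epsilon+\epsilon^2}\pi\sum_{l=0}^{n-1}\frac{n-l}{4l+1}\sim\frac{2\epsilon+\epsilon^2}{4\pi}\,n\log n.$$

Hence (2) holds with no finite constant. This completes the proof. □

## References

[1] K. Slavakis, I. Yamada, and N. Ogura. Theory and applications of set theoretic adaptive filtering with multiple a-priori convex constraints—Part II: Proof of convergence theorem. Technical Report of IEICE, 2005.

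[2] I. Yamada and N. Ogura. Adaptive Projected Subgradient Method for asymptotic minimization of sequence of nonnegative convex functions. *Numerical Functional Analysis and Optimization*, 25(7&8):593–617, 2004.

[3] K. Slavakis, I. Yamada, and N. Ogura. The Adaptive Projected Subgradient Method over the fixed point set of strongly attracting nonexpansive mappings. *Numerical Functional Analysis and Optimization*, 27(7&8):905–930, 2006.

[4] K. Slavakis and I. Yamada. The adaptive projected subgradient method constrained by families of quasi-nonexpansive mappings and its application to online learning. *SIAM J. Optimization*, 23(1):126–152, 2013.

[5] J. Fink, R. L. G. Cavalcante, and S. Stańczak. Superiorized Adaptive Projected Subgradient Method with application to MIMO detection. arXiv:2203.01116, 2022.

[6] H. H. Bauschke, M. N. Dao, and W. M. Moursi. On Fejér monotone sequences and nonexpansive mappings. arXiv:1507.05585, 2015.

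[7] A. Arakcheev and H. H. Bauschke. On Opial's Lemma. arXiv:2503.22004, 2025.

[8] J.-L. Goffin. The relaxation method for solving systems of linear inequalities. *Mathematics of Operations Research*, 5(3):388–414, 1980.

[9] L. G. Gubin, B. T. Polyak, and E. V. Raik. The method of projections for finding the common point of convex sets. *USSR Computational Mathematics and Mathematical Physics*, 7(6):1–24, 1967.

[10] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, Providence, 1989.

[11] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68, 1970.

[12] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, Providence, 1970.

[13] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

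[14] W. Rudin. *Functional Analysis*. McGraw-Hill, 2nd edition, 1991.

[15] M. Yukawa, K. Slavakis, and I. Yamada. Adaptive parallel quadratic-metric projection algorithms. *IEEE Trans. Audio, Speech, and Language Processing*, 15(5):1665–1680, 2007.

[16] A. Zygmund. *Trigonometric Series*, volume 1. Cambridge University Press, 2nd edition, 1959.
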